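# Long-Time Accuracy of the Mean-Field Model for Hybrid Caches with Comparable List Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A page cache built from DRAM and non-volatile memory can be modeled as a collection of lists with random replacement and evaluated through mean-field ODEs. The convergence argument of Ju et al. covers about $1/(a+b)$ requests, where $a$ is the largest page popularity and $1/b$ is the smallest list size. For skewed workloads, this horizon ends before the cache has warmed up.

This paper proves convergence uniformly in time. Let $v=b+\sum_k p_k^2\le a+b$, where $p_k$ is the popularity of page $k$. We assume independent requests, a fixed number of lists of comparable sizes, and routing probabilities bounded away from zero. As $v\to0$, the expected error vanishes uniformly over all times, and so does the expected maximal error over $\exp(o(1/v))$ requests. This exponential order is optimal. The result needs no further popularity assumption for every hit probability of the layered architecture and for the miss probability of the flat architecture. For the individual lists of the flat architecture we assume two regularity conditions, and we show that they cannot both be dropped. Under additional popularity conditions, the error is $O(\sqrt v)$ and the bias is $O(v)$ at all times.

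## I. Introduction

A page cache serves far more requests during its lifetime than it has slots. A performance model should therefore remain accurate long after the initial contents have been replaced. Ju, Li, Xu, Chen and Lui [1] model hybrid DRAM/NVM caches by extending the list-based model of Gast and Van Houdt [2]. Their convergence theorem [1, Theorem 3] compares the hit probability $H_i(t)$ of list $i$ with its ODE prediction $\delta_i(t)$. It states that

$$\mathbb E\sup_{i,\ t\le T}|H_i(t)-\delta_i(t)|\to0\qquad\text{as } a,b\to0 \tag{1}$$

for each fixed $T$, and its argument extends to $T$ of order $1/(a+b)$. For the Zipf exponent $0.8$ used in [1], this is about $n^{0.2}$ requests to a catalogue of $n$ pages, while the cache holds a constant fraction of the catalogue.

Two difficulties arise over longer horizons. First, popularities may span arbitrarily many scales, so the ODEs have no uniform exponential rate of convergence. Second, the lists feed back on one another, and a direct estimate of this feedback grows exponentially with time. We address both by showing that the ODEs forget their initial state in a popularity-weighted sense, after a time that does not depend on the workload.

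Our contributions are listed below. Except in the first item, list sizes are comparable and routing probabilities are bounded below.

- Under the assumptions of [1] alone, we extend (1) to $T=(3b)^{-1}\log(1/v)$ (Theorem 2).
- Our main result extends (1) to $T=\exp(o(1/v))$ and bounds the error uniformly over all times (Theorem 3). For arbitrary popularities, it covers all lists of a layered cache and the miss probability of a flat cache. Under two regularity conditions, it covers all lists of a flat cache.
- In the same cases, the ODE predictions reach any prescribed distance from equilibrium within a number of requests proportional to the cache size (Theorem 1).
- If sufficiently many pages compete for the cache, the error is $O(\sqrt v)$ and the bias is $O(v)$ at all times (Theorem 4). For flat caches, this also requires every popularity to be at most a constant divided by the cache size.
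- The exponential horizon and the rate $\sqrt v$ are optimal. For unrestricted popularities, the ODEs can mispredict how a flat cache divides its hits between the two devices (Theorem 5).

Sections II and III describe the cache and its stochastic model. Section IV states the convergence results, §V gives their limits, and §VI applies them to Zipf workloads. Related work is discussed in §VII, and §VIII concludes. All proofs are in the Appendix.

## II. Design of the Hybrid Cache

### A. System Architecture

The cache consists of lists $1,\dots,h$ of sizes $m_1,\dots,m_h$, with $m=\sum_i m_i$. The first $h_N$ lists are in NVM and the others are in DRAM. List $0$ is the secondary storage. Each list $i\ge1$ has a parent $i^-$ and a routing probability $\alpha_i$.

- *Layered architecture:* $i^-=i-1$ and $\alpha_i=1$ for all $i$.
- *Flat architecture:* lists $1$ and $h_N+1$ have parent $0$, with $\alpha_1=1-\alpha$ and $\alpha_{h_N+1}=\alpha$ for some $\alpha\in(0,1)$. All other lists have $i^-=i-1$ and $\alpha_i=1$.

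The lists form a tree rooted at $0$. The height $d_i$ is the distance from $i$ to $0$. We write $j\succeq i$ if $j$ is $i$ or a descendant of $i$, and $j\succ i$ if also $j\neq i$. A *top list* is a list without children.

### B. Cache Replacement Algorithm

A request for a page in a top list changes nothing. When a page in another list $j$ is requested, a child $i$ of $j$ is chosen with probability $\alpha_i$. The page is then exchanged with a uniformly chosen page of list $i$. We say that the first page is *promoted* and the second is *demoted*.

## III. System Model

### A. Workload Model

There are $n>m$ pages. One request arrives per time slot, independently of the past, and it is for page $k$ with probability $p_k>0$. Put

$$a=\max_k p_k,\qquad b=\max_{i\geq1}\frac1{m_i},\qquad v=b+\sum_kp_k^2\le a+b .$$

For a parameter $\kappa\in(0,1]$, we use the following conditions, each only where stated.

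- **(B)** $m_i\ge\kappa m$ and $\alpha_i\ge\kappa$ for all $i\ge1$.
- **(P1)** At least $(1+\kappa)m$ pages have $p_k\ge\kappa/m$.
- **(P2)** $\sum_kp_k(mp_k)^\kappa\le1/\kappa$.

Condition (B) restricts neither $n$ nor the popularities. Positive constants $C,c$ depend only on $h$ and $\kappa$, unless a subscript indicates more, and may change from line to line.

### B. Markov Model

Let $X_{k,i}(t)$ indicate that page $k$ is in list $i$ after $\lfloor t\rfloor$ requests. Write $X_k$ for the row vector $(X_{k,0},\dots,X_{k,h})$. The initial state is any deterministic state with full lists. The probability that the next request finds its page in list $i$ is

$$H_i(t)=\sum_kp_kX_{k,i}(t),$$

so $H_0$ is the miss probability. The average latencies defined in [1] are linear combinations of the $\mathbb EH_i(t)$.

## IV. Mean Field Analysis

### A. ODEs

Let $Q(\lambda,u)$ be the generator on $\{0,\dots,h\}$ with rate $\alpha_i\lambda$ from $i^-$ to $i$ and rate $u_i$ from $i$ to $i^-$. For both architectures, the ODEs of [1] are

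$$\dot x_k=x_kQ(p_k,u(t)),\qquad u_i=\frac{\alpha_i\delta_{i^-}}{m_i},\qquad \delta_i=\sum_kp_kx_{k,i}. \tag{2}$$

Call $x$ *feasible* if each $x_k$ is a probability vector and $\sum_kx_{k,i}=m_i$ for $i\ge1$. The flow preserves feasibility, since

$$\frac d{dt}\sum_k\sum_{j\succeq i}x_{k,j}=u_i\Big(m_i-\sum_kx_{k,i}\Big).$$

### B. Fixed Point

The feasible set is compact and convex, so it contains a fixed point $\pi$. A formula for it is given in [1, Theorem 2]. Let $\delta^*,u^*$ be the corresponding values of $\delta,u$. All of these are positive, and

$$\alpha_ip_k\pi_{k,i^-}=u_i^*\pi_{k,i}. \tag{3}$$

**Theorem 1.** *Assume (B). For every $\varepsilon>0$ there is $L=L(h,\kappa,\varepsilon)$ such that every feasible solution of (2) satisfies*

$$|\delta_0(t)-\delta_0^*|\le\varepsilon\qquad(t\ge Lm).$$

*If the architecture is layered, or if (P1) and (P2) hold, then also*

$$\sum_kp_k\|x_k(t)-\pi_k\|_1\le\varepsilon\qquad(t\ge Lm).$$

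**Proof:** See Appendix A.

**Remarks:** Any single system satisfies all three conditions for some $\kappa$. Hence $\pi$ attracts all feasible solutions, in both architectures and for any number of lists. What we need below is that $L$ is independent of $n$, $m$ and $p$.

### C. Convergence Results

From now on $x(0)=X(0)$. Let $\Delta_i=H_i-\delta_i$ and $|\Delta|=\max_{0\le i\le h}|\Delta_i|$. For $q\ge2$, $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable. We first give an estimate that uses none of the three conditions.

**Theorem 2.** *With constants depending only on $h$, for all $t\ge0$, $q\ge2$ and deterministic column vectors $g_k\in[0,1]^{h+1}$,*

$$\Big\|\sum_kp_k\big(X_k(t)-x_k(t)\big)g_k\Big\|_q\le Ce^{bt}\sqrt{qv}. \tag{4}$$

*For all $T\ge0$ and $\varepsilon\in(0,1]$,*

$$\mathbb P\Big(\sup_{t\le T}|\Delta(t)|>\varepsilon\Big)\le \frac{C(1+bT)}{\varepsilon}\exp\Big(-\frac{c\,\varepsilon^2e^{-2bT}}{v}\Big). \tag{5}$$

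**Proof:** See Appendix B.

**Remarks:** If $v\to0$, then (5) gives (1) for $T=(3b)^{-1}\log(1/v)$. This contains [1, Theorem 3] and lengthens the horizon $1/(a+b)$ by an unbounded factor.

Our main result removes the exponential growth in time.

**Theorem 3.** *Assume (B). Let $I=\{0,\dots,h\}$ if the architecture is layered, or if (P1) and (P2) hold. Otherwise let $I=\{0\}$. For every $\varepsilon>0$ and all $s,T\ge0$,*

$$\mathbb P\Big(\sup_{s\le t\le s+T}\ \max_{i\in I}|\Delta_i(t)|>\varepsilon\Big)\le C_\varepsilon\Big(1+\frac Tm\Big)e^{-c_\varepsilon/v}. \tag{6}$$

*Consequently, if $h,\kappa$ are fixed and $v\to0$, then*

$$\sup_{t\ge0}\mathbb E\max_{i\in I}|\Delta_i(t)|\to0,$$

*and, whenever $\log(1+T/m)=o(1/v)$,*

$$\mathbb E\sup_{t\le T}\max_{i\in I}|\Delta_i(t)|\to0 .$$

**Proof:** See Appendix C.

**Remarks:** The dependence on $\varepsilon$ comes from a compactness argument and is not explicit. The next theorem gives rates under stronger assumptions.

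**Theorem 4.** *Assume (B) and (P1). In the flat architecture, assume also $a\le1/(\kappa m)$. Then for all $q\ge2$ and $0\le i\le h$,*

$$\sup_{t\ge0}\|H_i(t)-\delta_i(t)\|_q\le C\sqrt{qv},\qquad \sup_{t\ge0}|\mathbb EH_i(t)-\delta_i(t)|\le Cv .$$

**Proof:** See Appendix D.

**Remarks:** Averaging over a stationary initial state and letting $t\to\infty$ gives the same bounds in steady state, with $\delta_i^*$ in place of $\delta_i(t)$.

## V. Limits of the Approximation

**Theorem 5.**

*(a) Take either architecture with (B). Let $n=4m$, with $2m$ pages of popularity $1/(3m)$ and $2m$ pages of popularity $1/(6m)$, so that $v=\Theta(1/m)$. There is $C$ such that, from any initial state,*

$$\mathbb P\Big(\sup_{t\le e^{C/v}}|\Delta_1(t)|\ge\kappa/12\Big)\to1\qquad(m\to\infty).$$

*For large $m$ and some initial state, $\sup_t\mathbb E|\Delta_1(t)|\ge c\sqrt v$.*

*(b) Take the flat architecture with $h=2$, $\alpha=1/2$ and $m_1=m_2=M$, where $4$ divides $M$. For every $n>2M$, there are popularities with $a\le1/M$ and an initial state such that*

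$$\mathbb E|\Delta_1(138M^2)|\ge1/160 .$$

**Proof:** See Appendix E.

**Remarks:** For $\kappa\le1/6$, the workload in (a) meets all assumptions of Theorems 3 and 4. Thus $o(1/v)$ cannot be replaced by $O(1/v)$ in Theorem 3, and the order $\sqrt v$ cannot be improved in Theorem 4. Part (b) shows that Theorem 3 must distinguish between the two architectures.

## VI. Zipf Workloads and Guidelines

Let $p_k\propto k^{-\gamma}$ with $0<\gamma<1$. Assume (B), and let $m/n$ stay in a compact subset of $(0,1)$. Then $p_k=\Theta(n^{\gamma-1}k^{-\gamma})$, so (P1) and (P2) hold for a small fixed $\kappa$ with $\gamma(1+\kappa)<1$. Theorem 3 therefore covers every list of both architectures.

For $\gamma=0.8$ we have $v=\Theta(n^{-0.4})$. The horizon in (1) grows from order $n^{0.2}$ to $\exp(o(n^{0.4}))$. For a layered cache with fixed device latencies, the predicted average latency is within $O(n^{-0.4})$ of the true value at every time.

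More care is needed for a flat cache whose working set almost exactly fills it, as in Theorem 5(b). The predicted miss probability remains accurate, but the division of hits between DRAM and NVM need not be.

## VII. Related Work

Tsukada, Hirade and Miyoshi [3] derived a fluid limit for random replacement with one list. Gast and Van Houdt [2] introduced the multi-list model, its ODEs and their fixed point, and stated a finite-horizon approximation theorem. Ju et al. [1] added the flat architecture. For the steady state, they point to Le Boudec's result on reversible processes [4]. Casale and Gast [5] developed equilibrium approximations for trees of lists when the catalogue and the cache grow proportionally.

The closest transient result known to us is due to Allmeier and Gast [6], who also identified a gap in the convergence proof of [2]. For heterogeneous continuous-time systems with bounded rates, they prove a per-object bias of $O(1/n)$ on a fixed time interval, and $O(1/n^2)$ after a refinement. In our units, this corresponds to $p_k=O(1/n)$, lists of size $\Theta(n)$, and $O(n)$ requests. In that regime, under (P1), Theorem 4 gives an $O(1/n)$ bias for hit probabilities at all times. We do not extend their per-object or refined estimates. Our proofs do not use the convergence theorems of [1], [2] or [6].

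Several of our tools are established. Combining a finite-horizon limit with attraction of the ODEs is standard [7], and so is deriving rates from exponential stability [8]. Free energy is a classical Lyapunov function for reaction systems with detailed balance [9], and entropy methods for related exchange dynamics appear in [10]. The main new step is Lemma 2, which makes attraction uniform over all popularity distributions, including degenerate limits.

## VIII. Conclusions

For comparable list sizes and routing probabilities bounded below, the mean-field model is accurate uniformly in time, and along whole trajectories of length $\exp(o(1/v))$. Without further popularity assumptions, this holds for every list of a layered cache and for the miss probability of a flat cache. It can fail for the individual lists of a flat cache, where (P1) and (P2) restore it. We leave open whether comparable list sizes are necessary, and whether the rate $\sqrt v$ holds in the full setting of Theorem 3.

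## Appendix

### A. Proof of Theorem 1

Here we measure time in units of $m$ requests. With $\lambda_k=mp_k$ and $\beta_i=m_i/m$, the ODEs become

$$\dot x_k=x_kQ(\lambda_k,u),\qquad u_i=\alpha_i\delta_{i^-}/\beta_i\le1/\kappa .$$

If the theorem failed, a limit of counterexamples would give a solution defined for all real times that is not at equilibrium. We show that this is impossible.

**Lemma 1.** *Let a probability vector $z$ solve $\dot z=zQ(\lambda,u(t))$, where $\lambda>0$ and $0\le u_i\le1/\kappa$.*

*(i) After one unit of time, the mass outside the top lists is at most $C/\lambda$.*

*(ii) Suppose $\lambda\le R$, and $j'$ can be reached from $j$ by transitions whose rates are at least $\eta>0$ throughout a unit interval. Then the transition probability from $j$ to $j'$ over that interval is at least $c_{\eta,R}>0$.*

*(iii) If $z$ is defined on $\mathbb R$ and all $u_i\ge\eta>0$, then $0<z_j\le C_\eta\lambda^{d_j}$.*

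**Proof of Lemma 1:** (i) Let $r_j$ be the largest distance from $j$ to a top list $j'\succeq j$, and put $\psi=\sum_jr_jz_j$. The mass outside the top lists lies between $\psi/h$ and $\psi$. A promotion lowers $r_j$ by at least one, and a demotion raises it by at most $h$. Hence $\dot\psi\le-\lambda\psi/h+h/\kappa$, which gives the claim.

(ii) Following a prescribed route of $r\le h$ jumps, with no other jumps, has probability at least $e^{-R-1/\kappa}\eta^r/r!$.

(iii) Positivity follows from (ii). Let $y_i=\sum_{j\succeq i}z_j$ and $s_i=\sup_ty_i(t)$. For $i\ge1$, let $i^+$ be the child of $i$, with $s_{i^+}=0$ if there is none. Then

$$\dot y_i\le\lambda s_{i^-}-u_i(y_i-s_{i^+}).$$

Since $y_i$ is bounded on $\mathbb R$, this implies $s_i\le\lambda s_{i^-}/\eta+s_{i^+}$. For small $\lambda$, induction downward from the top lists gives $s_i\le C_\eta\lambda s_{i^-}$, and $s_0=1$. For the remaining $\lambda$ the bound is trivial. ∎

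We now define the limiting system. Fix $\alpha_i,\beta_i\ge\kappa$ with $\sum_i\beta_i=1$, and fix $\rho\in[0,1]$. Put $\rho_i=\alpha_i\rho$ if $i^-=0$, and $\rho_i=0$ otherwise.

An *eternal solution* consists of a function $u:\mathbb R\to[0,1/\kappa]^h$ and a measure $\Pi$ on pairs $(\lambda,z)$. Here $\lambda>0$, and $z$ is a path of probability vectors solving $\dot z=zQ(\lambda,u)$ on $\mathbb R$. We require $\int\lambda\,d\Pi\le1$ and, at all times and for all $i\geq1$,

$$\beta_iu_i=\rho_i+\alpha_i\int\lambda z_{i^-}\,d\Pi,\qquad w_i:=\beta_i-\int z_i\,d\Pi\ge0. \tag{7}$$

The number $\rho$ represents the requests for pages with $\lambda_k\to0$, and $w_i$ is the space that these pages occupy. The total mass $\Lambda$ of $\Pi$ may be infinite. The *data* of the solution are $\alpha,\beta,\rho$ and the $\lambda$-marginal of $\Pi$.

**Lemma 2.** *For an eternal solution, $\int\lambda z_0(t)\,d\Pi$ is constant and determined by the data. If the architecture is layered or $\Lambda>1$, then $z(t)\equiv\zeta(\lambda)$ for $\Pi$-almost every pair, where the function $\zeta$ is determined by the data.*

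**Proof of Lemma 2:** We may assume $\Lambda>0$. Let

$$J_i=\alpha_i\lambda z_{i^-}-u_iz_i=\frac d{dt}\sum_{j\succeq i}z_j .$$

Both terms of $J_i$ are integrable, and (7) gives

$$\frac d{dt}\sum_{j\succeq i}w_j=-\int J_i\,d\Pi=\rho_i-u_iw_i. \tag{8}$$

*Step 1: a dichotomy.* Let $S=\{i\ge1:\rho_i=0\}$. Every cache list outside $S$ has $u_i\ge\rho_i>0$. Let $A$ be $S$ or, in the layered case, any set $\{i,\dots,h\}\subseteq S$. Write $\beta(A)=\sum_{j\in A}\beta_j$. The mass outside $A$ is

$$O_A(t)=\int\sum_{j\notin A}z_j\,d\Pi=\Lambda-\beta(A)+\sum_{j\in A}w_j .$$

It is nonincreasing by (8).

Suppose that $O_A\ge\eta>0$ on an interval $\mathcal T$ that is unbounded to the left. We claim that for each $j\in A$, the rate $u_j$ is bounded away from zero on $\mathcal T$ and $w_j=0$ there.

Some fixed compact range of $\lambda$ in $(0,\infty)$ carries mass at least $\min(\eta/2,1)$ outside $A$ throughout $\mathcal T$. Indeed, if $\Lambda<\infty$, omit mass at most $\eta/2$. If $\Lambda=\infty$, take a range of mass at least $2$ and use that the cache holds mass at most $1$.

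From any list outside $A$, one can reach $j^-$ by promotions and by demotions from lists outside $S$. Lemma 1(ii) on $[t-1,t]$ and (7) therefore bound $u_j(t)$ below.

Now argue downward from the top lists. Once $w$ vanishes on the descendants of $j$, (8) reads $\dot w_j=-u_jw_j$. A bounded solution of this equation on $\mathcal T$ is zero. This proves the claim, which yields two cases.

- If $\Lambda>\beta(A)$, take $\mathcal T=\mathbb R$. Then $\inf u_j>0$ and $w_j\equiv0$ for all $j\in A$.
- If $\Lambda\le\beta(A)$, then $O_A\equiv0$. Otherwise $O_A(t_0)>0$ for some $t_0$, and the claim on $(-\infty,t_0]$ gives $O_A(t_0)=\Lambda-\beta(A)\le0$.

*Step 2: removing unused lists.* If $\Lambda>\beta(S)$, put $\ell=0$. Otherwise $O_S\equiv0$, so $\int\lambda z_0\,d\Pi=0$. In that case $\Lambda\le1$, and nothing more is asserted for the flat architecture. For the layered architecture, we then let $\ell$ be the largest element of $S$ with $\Lambda\le\beta(\{\ell,\dots,h\})$.

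In all remaining cases, $\ell$ is determined by the data. By Step 1, almost every $z$ is supported on $\{j\succeq\ell\}$, and $\inf u_i>0$ for all $i\succ\ell$. If $\ell=h$ we are done.

Let $B=\{i\succ\ell:i\notin S\}$. We have $w_i\equiv0$ for $i\succ\ell$ outside $B$. For $i\in B$ we have $\dot w_i=\rho_i-u_iw_i$ on $\mathbb R$, so $w_i\ge\kappa\rho_i$. For the rest of this lemma, heights are measured from $\ell$.

*Step 3: a bounded free energy.* Define

$$F(t)=\int\sum_{j\succeq\ell}z_j\log\frac{z_j}{\lambda^{d_j}}\,d\Pi+\sum_{i\in B}w_i\Big(\log\frac{w_i}\rho-1\Big).$$

The integrand is at most $K\lambda$ in absolute value, where $K$ may depend on the solution but not on $t$. For $\lambda\le1$, this follows from Lemma 1(iii) on the lists $j\succeq\ell$ and from $|z_\ell\log z_\ell|\le1-z_\ell$. For $\lambda\ge1$, the integrand is $O(1+\log\lambda)$. Hence $F$ is bounded.

Let $\Gamma(y,y')=(y-y')\log(y/y')\ge0$, with $\Gamma(0,0)=0$. The time derivative of the integrand is

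$$-\sum_{i\succ\ell}\Big[\Gamma(\alpha_i\lambda z_{i^-},u_iz_i)+J_i\log\frac{u_i}{\alpha_i}\Big].$$

The derivative of the term of $F$ indexed by $i\in B$ is

$$-\Gamma(\rho_i,u_iw_i)-(\rho_i-u_iw_i)\log\frac{u_i}{\alpha_i}.$$

Integrate first in time and then against $\Pi$, using Tonelli's theorem for the $\Gamma$ terms. The terms containing $\log(u_i/\alpha_i)$ are integrable and cancel by (8). Thus $F(s)-F(t)=\int_s^tD$, where

$$D=\sum_{i\succ\ell}\Big[\int\Gamma(\alpha_i\lambda z_{i^-},u_iz_i)\,d\Pi+\Gamma(\rho_i,u_iw_i)\Big]\ge0 .$$

In particular, $D$ is integrable on $\mathbb R$.

*Step 4: the two ends have the same free energy.* Suppose $D(t_r)\to0$. Along a subsequence, $u(t_r)\to\bar u$, and for every $i\succ\ell$ we have $u_iw_i\to\rho_i$ and $J_i\to0$ almost everywhere. Define $\theta_\ell=0$ and $\theta_i=\theta_{i^-}+\log(\alpha_i/\bar u_i)$. Then

$$z_j(t_r)\to\zeta_j(\lambda):=\frac{\lambda^{d_j}e^{\theta_j}}{\sum_{l\succeq\ell}\lambda^{d_l}e^{\theta_l}},\qquad w_i(t_r)\to\rho e^{\theta_i}\quad(i\in B).$$

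Lemma 1(iii) gives $z_i\le K\lambda$ for $i\succ\ell$, so we can pass to the limit in the definition of $w_i$. The resulting equations say that $(\theta_i)_{i\succ\ell}$ is a critical point of

$$\int\log\Big(\sum_{j\succeq\ell}\lambda^{d_j}e^{\theta_j}\Big)d\Pi+\rho\sum_{i\in B}e^{\theta_i}-\sum_{i\succ\ell}\beta_i\theta_i .$$

This function is finite and depends only on the data. It is strictly convex because $\theta_\ell=0$ and $\Lambda>0$. Hence the data determine $\theta$ and $\zeta$. By dominated convergence, they also determine the limit of $F(t_r)$ along the subsequence.

Since $D$ is integrable, there are such sequences tending to $+\infty$ and to $-\infty$. The monotone function $F$ is therefore constant, and $D=0$ at almost every time. Applying the preceding argument to constant sequences gives $z(t)=\zeta(\lambda)$ almost everywhere at each such time. Continuity of the paths completes the proof. ∎

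**Proof of Theorem 1:** Suppose that one of the assertions fails. Then it fails by a fixed $\varepsilon$ for a sequence of systems and solutions, at times tending to infinity. Shift each of these times to $0$, and extend each solution as a constant before its starting time. Pass to a subsequence with the following properties.

- The tree is fixed, and $\alpha,\beta$ converge.
- The probability measures giving mass $p_k$ to $\lambda_k$ converge weakly on $[0,\infty]$. Let $\rho$ be the mass of the limit at $0$.
- The measures giving mass $1/m$ to each triple $(\lambda_k,x_k(\cdot),\pi_k)$ converge to a measure $\Pi$ on triples $(\lambda,z,\pi)$. Convergence is against bounded continuous functions supported on a compact range of $\lambda$ in $(0,\infty)$, with the locally uniform topology on paths.

The last extraction is possible by the Arzelà–Ascoli theorem and a diagonal argument. On $\eta\le\lambda\le R$, the total mass is at most $1/\eta$ and the paths are uniformly Lipschitz.

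Pages with $\lambda_k\le\eta$ contribute at most $\eta$ to $\delta_1+\dots+\delta_h$. By Lemma 1(i), pages with $\lambda_k\ge R$ contribute at most $C/R$ to any list that is not a top list. For such a list $j$ and every $t$, it follows that

$$\delta_j(t)\to\rho\,\mathbf 1_{\{j=0\}}+\int\lambda z_j(t)\,d\Pi .$$

So $u$ converges pointwise and boundedly, and its limit satisfies the first equation of (7). Every point in the support of $\Pi$ is a limit of atoms, so its path solves the limiting linear ODE. The inequalities $\int\lambda\,d\Pi\le1$ and $\int z_i\,d\Pi\le\beta_i$ also pass to the limit. Thus the pairs $(\lambda,z)$ form an eternal solution.

The same reasoning applies to the constant paths $\pi$, and gives an eternal solution with the same data. Lemma 2 yields $\delta_0(0)-\delta_0^*\to0$.

Under (P1), at least $(1+\kappa-1/R)m$ pages have $\lambda_k\in[\kappa,R]$, so $\Lambda>1$. In both cases of the second assertion, Lemma 2 therefore gives $z(0)=\pi$ almost everywhere. Split $\sum_kp_k\|x_k(0)-\pi_k\|_1$ into three ranges.

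- The range $\eta\le\lambda_k\le R$ contributes $o(1)$.
- The range $\lambda_k<\eta$ contributes at most $4\eta$.
- The range $\lambda_k>R$ contributes at most $C/R$ in the layered case, by Lemma 1(i) and because there is only one top list. Under (P2), it contributes at most $2R^{-\kappa}/\kappa$.

The sum therefore tends to zero, a contradiction. ∎

### B. Proof of Theorem 2

Here time is counted in requests. We use the following case of [11, Theorem 4.1]. Let a real martingale start at zero, have increments bounded by $\theta$, and have sum of conditional variances $V$. Then its final value $M$ satisfies

$$\|M\|_q\le C\big(\sqrt q\,\|V^{1/2}\|_q+q\theta\big),\qquad q\ge2, \tag{9}$$

with an absolute constant $C$.

Let $\Phi_k(s,t)$ be the transition matrix of the deterministic generator $Q(p_k,u(\cdot))$. Fix $t$ and vectors $g_k\in[0,1]^{h+1}$, and put $f_k(s)=\Phi_k(s,t)g_k$. Write $\operatorname{osc}$ for the largest entry of a vector minus its smallest entry. Let

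$$\Omega=\sum_{r\in\mathbb Z,\ 0\le r<bt}\ \max_k\operatorname{osc}f_k(t-r/b)\le1+bt .$$

**Lemma 3.** *We have*

$$\sum_kp_k(X_k(t)-x_k(t))g_k=\int_0^t\sum_{i\ge1}\frac{\alpha_i}{m_i}\Delta_{i^-}(s)\sum_kp_kX_{k,i}(s)\big[f_{k,i^-}(s)-f_{k,i}(s)\big]ds+N, \tag{10}$$

*where $\|N\|_q\le C\Omega\sqrt{qv}$ and $|\mathbb EN|\le C\Omega v$.*

**Proof of Lemma 3:** Put $U_i=\alpha_iH_{i^-}/m_i$. Both $U_i$ and $u_i$ lie in $[0,b]$. The replacement rule gives

$$\mathbb E[X_k(r)-X_k(r-1)\mid\text{past}]=X_k(r-1)Q(p_k,U(r-1)). \tag{11}$$

The left side of (10) is the increment of $\sum_kp_kX_kf_k$ over $[0,t]$. Cut this interval at the points $t-r/b$. A block $[s_0,s_1]$ contributes $\sum_kp_kN_k$ to $N$, where

$$N_k=\big[X_kf_k\big]_{s_0}^{s_1}-\int_{s_0}^{s_1}X_k\big(Q(p_k,U)-Q(p_k,u)\big)f_k\,ds .$$

After subtracting constants and scaling, it suffices to prove both bounds for one block, with $\Omega$ replaced by $1$ and $0\le f_k\le1$ on the block. Then $|N_k|\le2$.

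*Step 1: each $f_k$ has bounded variation on the block.* Drop the index $k$ and run time backward. At a top list, $|f_j'|\le b$, so the total variation satisfies $\mathrm{TV}(f_j)\le1$. At any other list, put $\bar f_j=\sum_{i:\,i^-=j}\alpha_if_i$ and $A_j=\bar f_j-f_j$. The backward equation gives

$$f_j'=pA_j+\xi_j,\qquad A_j'=-pA_j+\bar f_j'-\xi_j,\qquad|\xi_j|\le b .$$

Hence $p\int|A_j|\le2+\mathrm{TV}(\bar f_j)$, and $\mathrm{TV}(f_j)\le3+\mathrm{TV}(\bar f_j)$. By induction, $\mathrm{TV}(f_j)\le3h+1$ for every value of $p$.

*Step 2: the martingale part.* Since $\dot f_k=-Q(p_k,u)f_k$,

$$N_k=\sum_{r\in\mathbb Z\cap(s_0,s_1]}\big(X_k(r)-X_k(r-1)\big)f_k(r)-\int_{s_0}^{s_1}X_kQ(p_k,U)f_k\,ds .$$

The entries of $Q(p_k,U)$ are at most $p_k+b$ in absolute value. By (11) and Step 1, the integral differs from the compensator of the sum by at most $C(p_k+b)$, including the incomplete time slots at the two ends. So $N_k=M_k+O(p_k+b)$, where $M_k$ is the compensated sum. As $\sum_kp_k(p_k+b)=v$, the bound on $\mathbb EN$ follows.

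*Step 3: moments.* Put $\theta=\sqrt{v/q}$, and call page $k$ light if $p_k\le\theta$. The other pages have total popularity at most $v/\theta=\sqrt{qv}$, so they contribute at most $2\sqrt{qv}$. Let

$$W=\sum_r\sum_{k\text{ light}}p_k^2\,\mathbb P(k\text{ moves at step }r\mid\text{past})=W^\uparrow+W^\downarrow,$$

split according to promotions and demotions. A block has at most $2/b$ steps, so $W^\downarrow\le2v$.

The process $\sum_{k\text{ light}}p_k^2\sum_id_iX_{k,i}$ takes values in $[0,hv]$, and its compensator over the block is $W^\uparrow-W^\downarrow$. Each step has at most one promotion and one demotion. Its martingale part $M'$ therefore has increments at most $2\theta^2$ and sum of conditional variances at most $\theta^2W$. Thus $W\le(h+4)v+|M'|$, and (9) gives

$$\|W\|_q\le Cv+C\sqrt{v\|W\|_q}.$$

Hence $\|W\|_q\le Cv$.

Finally, $\sum_{k\text{ light}}p_kM_k$ has increments at most $4\theta$ and sum of conditional variances at most $2W$. By (9), its $L^q$ norm is at most $C\sqrt{qv}$. The remainder $O(v)$ is absorbed because $v\le2$. ∎

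**Proof of Theorem 2:** The integrand in (10) is at most $b|\Delta(s)|$ in absolute value. Taking all $g_k$ equal to each coordinate vector in turn gives

$$\big\||\Delta(t)|\big\|_q\le b\int_0^t\big\||\Delta(s)|\big\|_q\,ds+C(1+bt)\sqrt{qv}.$$

Gronwall's inequality bounds the left side by $Ce^{bt}\sqrt{qv}$. Substituting this into (10) proves (4). Markov's inequality, optimized over $q$, gives

$$\mathbb P(|\Delta(t)|>\varepsilon)\le C\exp(-c\varepsilon^2e^{-2bt}/v). \tag{12}$$

For (5), we may assume $v\le\varepsilon^2$, since otherwise the bound is trivial. Let $\psi(t)=\sum_id_i\delta_i(t)+2bt$. The derivative of $\sum_id_i\delta_i$ is the popularity-weighted promotion flux minus the weighted demotion flux, and the latter is $\sum_iu_i\delta_i\le b$. Hence $\dot\psi\ge b$ and $\dot\psi\ge|\dot\delta_i|$ for every $i$.

Divide $[0,T]$ into at most $C(1+bT)/\varepsilon$ intervals on which $\psi$ increases by at most $\varepsilon$. Fix one of them, $[s,t]$. Now call a page light if $p_k\le v/\varepsilon$. The other pages have total popularity at most $\varepsilon$.

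Let $B^\uparrow$ and $B^\downarrow$ be the sums of $p_k$ over all promotions and all demotions, respectively, of light pages in $(s,t]$. Their difference is the increment of $\sum_{k\text{ light}}p_k\sum_id_iX_{k,i}$. Therefore

$$B^\uparrow-B^\downarrow\le C(\varepsilon+|\Delta(s)|+|\Delta(t)|).$$

Within the interval, each $H_i$ changes by at most $B^\uparrow+B^\downarrow+\varepsilon$, and each $\delta_i$ by at most $\varepsilon$. So

$$\sup_{[s,t]}|\Delta|\le C\big(\varepsilon+|\Delta(s)|+|\Delta(t)|+B^\downarrow\big).$$

The compensator of $B^\downarrow$ is at most $b(t-s+1)\le2\varepsilon$. Its increments are at most $v/\varepsilon$, so its conditional variances sum to at most $2v$. Using (9) with $q$ a small multiple of $\varepsilon^2/v$ gives

$$\mathbb P(B^\downarrow>3\varepsilon)\le Ce^{-c\varepsilon^2/v};$$

if that $q$ is below $2$, this bound is trivial. Combine it with (12), take a union bound over the intervals, and rescale $\varepsilon$. ∎

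### C. Proof of Theorem 3

We may assume $\varepsilon\le1$. Take an integer $L$ given by Theorem 1 for $\varepsilon/3$. It suffices to bound the probability of an error larger than $\varepsilon$ on each window $[jm,(j+1)m]$ by $C_\varepsilon e^{-c_\varepsilon/v}$.

By (B), $b(L+1)m\le(L+1)/\kappa$. Thus (5) gives the bound for $j\le L$.

For $j>L$, condition on the state at time $(j-L)m$ and start a new solution of (2) from it. Let $\tilde\delta$ be its hit probabilities. By the Markov property and (5), we have $|H-\tilde\delta|\le\varepsilon/3$ throughout the window, except with probability at most $C_\varepsilon e^{-c_\varepsilon/v}$. By Theorem 1, both $\tilde\delta_i$ and $\delta_i$ are within $\varepsilon/3$ of $\delta_i^*$ on the window, for every $i\in I$.

A union bound over the windows proves (6). The two limits follow because $|\Delta|\le1$. ∎

### D. Proof of Theorem 4

We use the time unit of Appendix A and write $Q_k^*=Q(\lambda_k,u^*)$. The condition $a\le1/(\kappa m)$ implies (P2), so the second assertion of Theorem 1 applies to both architectures.

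**Lemma 4.** *All $\delta_j(t)$ and $u_i(t)$ with $t\ge1$, and all $\delta_j^*$ and $u_i^*$, are at least $c$. Moreover,*

$$\operatorname{osc}\Phi_k(s,t)g\le Ce^{-c(t-s)}\operatorname{osc}g,$$

*and the same holds for $e^{(t-s)Q_k^*}$. In particular, every $Q_k^*$ has spectral gap at least $c$.*

**Proof of Lemma 4:** By (P1) and $\sum_k\lambda_k=m$, at least $(1+\kappa/2)m$ pages have $\lambda_k\in[\kappa,2/\kappa]$. In every feasible state, these pages have mass at least $\kappa m/2$ in list $0$. Lemma 1(ii), applied to routes made of promotions, gives the lower bounds.

Fix a large constant $R\ge1/\kappa$ and a unit interval after time $1$. A page with $\lambda_k\le R$ ends this interval in list $0$ with probability at least $c$, from any starting list, by Lemma 1(ii). Pages with $\lambda_k>R$ occur only in the layered case. By Lemma 1(i), they end in list $h$ with probability at least $1/2$. So each such interval contracts oscillations by a factor $1-c$.

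The same argument applies to $Q_k^*$, which is reversible by (3). Applying the bound to its eigenvectors gives the spectral gap. ∎

For an array $y=(y_{k,i})$ and matrices $P=(P_k)$, define the matrix

$$\mathcal K[y,P]_{lj}=\sum_{i:\,i^-=l}\frac{\alpha_i}{\beta_i}\sum_kp_ky_{k,i}\big(P_k(l,j)-P_k(i,j)\big).$$

Put

$$K^X(s,t)=\mathcal K[X(s),\Phi(s,t)],\quad K^x(s,t)=\mathcal K[x(s),\Phi(s,t)],\quad K^*(t-s)=\mathcal K[\pi,e^{(t-s)Q^*}].$$

By Lemma 4, all three kernels are $O(e^{-c(t-s)})$. The blocks in Lemma 3 are spaced at least $\kappa$ apart in the present time unit, so $\Omega\le C$. The row vector $\Delta$ therefore satisfies

$$\Delta(t)=\int_0^t\Delta(s)K^X(s,t)\,ds+N(t),\qquad\big\||N(t)|\big\|_q\le C\sqrt{qv},\quad|\mathbb EN(t)|\le Cv. \tag{13}$$

**Lemma 5.** *If a locally bounded $y$ satisfies $y(t)=\int_0^ty(s)K^*(t-s)\,ds+\varphi(t)$, then $\sup_t|y|\le C\sup_t|\varphi|$. For random $y$ and $\varphi$, the same inequality holds for the suprema of their $L^q$ norms.*

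**Proof of Lemma 5:** Put $\sigma=\sup|\varphi|$ and $\theta_i=y_{i^-}/\delta^*_{i^-}$. Let $e_i$ be the coordinate row vectors, and define $z_k$ by

$$\dot z_k=z_kQ_k^*+\sum_{i\ge1}u_i^*\theta_i\pi_{k,i}(e_{i^-}-e_i),\qquad z_k(0)=0 .$$

Then $y=\sum_kp_kz_k+\varphi$, and the entries of each $z_k$ sum to zero.

Set $g_{k,i}=z_{k,i}/\pi_{k,i}$ and $D_{k,i}=g_{k,i^-}-g_{k,i}$. For $i\geq1$, let $\mu_i$ and $\bar D_i$ be the averages of $g_{k,i}$ and $D_{k,i}$ over $k$ with weights $\pi_{k,i}/m_i$. By (3), these weights equal $p_k\pi_{k,i^-}/\delta^*_{i^-}$. Hence

$$\frac d{dt}\sum_{j\succeq i}z_{k,j}=u_i^*\pi_{k,i}(D_{k,i}-\theta_i),\qquad\bar D_i-\theta_i=-\mu_i-\frac{\varphi_{i^-}}{\delta^*_{i^-}}. \tag{14}$$

Summing over $k$ gives

$$\frac d{dt}\sum_{j\succeq i}\beta_j\mu_j=-u_i^*\beta_i\big(\mu_i+O(\sigma)\big).$$

Induction downward from the top lists yields $|\mu_i|\le C\sigma$, and so $|\bar D_i-\theta_i|\le C\sigma$.

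Define

$$\|g\|^2=\frac1m\sum_{k}\sum_{j\geq0}\pi_{k,j}g_{k,j}^2,\qquad\mathcal E=\frac1m\sum_k\sum_{i\ge1}u_i^*\pi_{k,i}(D_{k,i}-\bar D_i)^2 .$$

We have $\frac1m\sum_k\pi_{k,i}^2/\pi_{k,i^-}=\alpha_i\delta_i^*/u_i^*\le C$. The Cauchy–Schwarz inequality therefore gives $|\bar D_i|\le C\|g\|$. By (14),

$$\frac12\frac d{dt}\|g\|^2=-\mathcal E-\sum_iu_i^*\beta_i\bar D_i(\bar D_i-\theta_i)\le-\mathcal E+C\sigma\|g\|. \tag{15}$$

To bound $\mathcal E$ below, let $G_0=0$ and $G_i=G_{i^-}+\bar D_i$. Then $m\mathcal E$ is the sum over $k$ of the Dirichlet forms of $Q_k^*$ at $g_k+G$. By the spectral gap,

$$\frac1m\sum_k\operatorname{Var}_{\pi_k}(g_k+G)\le C\mathcal E .$$

Since $g_k$ has mean zero under $\pi_k$,

$$\|g\|^2=\frac1m\sum_k\operatorname{Cov}_{\pi_k}(g_k,g_k+G)-\sum_{i\ge1}G_i\beta_i\mu_i\le C\|g\|\big(\sqrt{\mathcal E}+\sigma\big).$$

Together with (15), this gives $\frac d{dt}\|g\|^2\le-c\|g\|^2+C\sigma^2$. Hence $\|g\|\le C\sigma$ and $|\theta_i|\le C\sigma$.

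This bounds $y$ outside the top lists. The rows of $K^*$ indexed by top lists vanish, so the integral equation bounds the remaining coordinates.

Finally, the linear Volterra equation has the solution $y=\varphi+\varphi*\mathcal R$, with a deterministic continuous resolvent $\mathcal R$. Choosing $\varphi$ to match the signs of an entry of $\mathcal R$ shows that $\int_0^\infty|\mathcal R|\le C$. Minkowski's inequality gives the $L^q$ statement. ∎

**Proof of Theorem 4:** *Moments.* Let $Y=\sup_t\||\Delta(t)|\|_q\le1$, and fix $\eta>0$. Choose $T_1$ so that the exponential bound on $|K^X-K^*|$ has integral at most $\eta$ over lags exceeding $T_1$. We claim that there is $T_2=T_2(h,\kappa,\eta)$ such that, for $s\ge T_2$ and $0\le t-s\le T_1$,

$$|K^X(s,t)-K^*(t-s)|\le\eta/T_1+Z(s,t),\qquad\|Z(s,t)\|_q\le C_\eta\sqrt{qv}. \tag{16}$$

By Theorem 1, $|u-u^*|$ is as small as we wish after a large constant time. The difference $Q(\lambda_k,u)-Q_k^*$ does not involve $\lambda_k$. Duhamel's formula then makes $\Phi_k(s,t)-e^{(t-s)Q_k^*}$ as small as we wish, uniformly in $k$.

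Next, restart the ODEs from the state of the chain at a request epoch in $[s-T_2,s-T_2+1]$, and call the solution $\tilde x$. For large $T_2$, Theorem 1 makes $\sum_kp_k\|\tilde x_k(s)-\pi_k\|_1$ as small as we wish. The remaining term is

$$Z=\big|\mathcal K[X(s)-\tilde x(s),\Phi(s,t)]\big|.$$

It is bounded by (4), applied conditionally on the restart state. This proves (16).

Write (13) in the form of Lemma 5, with

$$\varphi(t)=N(t)+\int_0^t\Delta(s)\big(K^X(s,t)-K^*(t-s)\big)ds .$$

In $L^q$, the times $s<T_2$ contribute at most $C_\eta\sqrt{qv}$, by (4). Lags exceeding $T_1$ contribute at most $C\eta Y$. By (16) and $|\Delta|\le1$, the rest contributes at most $C\eta Y+C_\eta\sqrt{qv}$. Lemma 5 gives

$$Y\le C\eta Y+C_\eta\sqrt{qv}.$$

Taking $\eta$ to be a small constant proves the first bound.

*Bias.* Insert the first bound into (10) and use Lemma 4. This shows that (4) holds at all times without the factor $e^{bt}$. Consequently,

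$$\big\||K^X(s,t)-K^x(s,t)|\big\|_2\le Ce^{-c(t-s)}\sqrt v .$$

Take expectations in (13) and apply the Cauchy–Schwarz inequality. Uniformly in $t$,

$$\mathbb E\Delta(t)=\int_0^t\mathbb E\Delta(s)\,K^x(s,t)\,ds+O(v).$$

Gronwall's inequality gives $|\mathbb E\Delta|\le C_\eta v$ on $[0,T_2]$. The kernel $K^x$ satisfies (16) with $Z=0$. The same splitting and Lemma 5 yield

$$\sup_t|\mathbb E\Delta|\le C\eta\sup_t|\mathbb E\Delta|+C_\eta v,$$

which proves the second bound. ∎

### E. Proof of Theorem 5

**Part (a), the horizon.** Storage always contains at least $m$ pages of each popularity, and these have total popularity at least $1/6$. Fix either class of pages. From any state, the next $m_1$ requests overwrite every slot of list $1$ with pages of that class with probability at least

$$(\kappa/6)^{m_1}\,\frac{m_1!}{m_1^{m_1}}\ge e^{-C'm}.$$

The two classes give values of $H_1$ that differ by $m_1/(6m)\ge\kappa/6$. One of these values is at distance at least $\kappa/12$ from the deterministic value of $\delta_1$ at the end of the block.

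Thus each block of $m_1$ requests produces such an error with conditional probability at least $e^{-C'm}$. With probability tending to one, this happens within $\lceil e^{2C'm}\rceil$ blocks. These take at most $e^{C/v}$ requests.

**Part (a), the rate.** By detailed balance, the law proportional to $\prod_{k,i}p_k^{d_iX_{k,i}}$ is stationary [1, Theorem 1]. Under this law, condition on the contents of lists $2,\dots,h$. Let $n_+,n_-\in[m,2m]$ be the numbers of more popular and less popular pages that remain. Let $Y$ count the more popular pages in list $1$, so that $H_1=(m_1+Y)/(6m)$. Then

$$\frac{\mathbb P(Y=y+1)}{\mathbb P(Y=y)}=\frac{2(n_+-y)(m_1-y)}{(y+1)(n_--m_1+y+1)} .$$

This ratio decreases in $y$ and crosses $1$ at a mode $y_0$. Since $n_+-y\ge m_1-y$ and $n_--m_1+y\ge y$, both $y_0$ and $m_1-y_0$ are at least $cm$ for large $m$.

For $|y-y_0|\le\sqrt m$, all four factors are of order $m$, so the logarithm of the ratio is $O(m^{-1/2})$. All probabilities in this range are therefore comparable. It follows that $\max_y\mathbb P(Y=y)\le C/\sqrt m$, and hence $\mathbb E|H_1-\delta_1^*|\ge c/\sqrt m$ in stationarity.

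Now draw the initial state from the stationary law. By Theorem 1, $\delta_1(t)\to\delta_1^*$ for every initial state. The claimed lower bound thus holds on average for large $t$, and so for some initial state.

**Part (b).** First allow zero popularities. Put $\omega=1/(3M)$. Take $M$ pages of popularity $2\omega$ and $M$ pages of popularity $\omega$. All other pages are *idle*, with popularity zero. Initially, list $1$ holds the pages of popularity $2\omega$. List $2$ holds $M-1$ pages of popularity $\omega$ and one idle page.

Each miss evicts this idle page with probability $1/(2M)$. Once it is evicted, the cache holds every page of positive popularity and never changes again. With probability at least $1-e^{-1/8}>1/10$, this happens within the first $M/4$ misses. Each miss lowers $H_1$ by at most $\omega$, so on this event

$$H_1(t)\ge\frac23-\frac1{12}=\frac7{12}\qquad\text{for all }t .$$

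In the ODEs, $u_1=u_2=\delta_0/(2M)$. Put $A(t)=\int_0^tu_1$. The idle mass in the cache is $e^{-A}$, so the pages of positive popularity have mass $e^{-A}$ in storage. Hence $\dot A\ge\omega e^{-A}/(2M)$, which gives

$$e^{A(t)}\ge1+\frac t{6M^2}.$$

Also $\frac d{dt}(\delta_1-\delta_2)=-u_1(\delta_1-\delta_2)$. At $t=138M^2$ we obtain $\delta_1-\delta_2\le1/24$, and so $\delta_1\le25/48$. Therefore

$$\mathbb E|\Delta_1(138M^2)|>\frac1{10}\Big(\frac7{12}-\frac{25}{48}\Big)=\frac1{160}.$$

For fixed $M$, $n$ and $t$, this expectation is continuous in $p$. The inequality therefore persists when the idle pages receive sufficiently small positive popularities and $p$ is renormalized. ∎
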